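# The Optimal Tradeoff Between Neighborhood Size and Efficiency for Conditional and Composite Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional likelihood, pseudolikelihood and contrastive estimators avoid a partition function by normalizing over a small neighborhood of each example. We determine how much Fisher information the best neighborhoods can keep in a $d$-dimensional exponential family. If neighborhoods of $k$ points are tuned to the true parameter, the fraction that can always be kept on a finite outcome space is exactly $\min\{1,(1-1/k)(1+1/d)\}$. If the parameter is known only to within distance $r$, the optimum is $(2+o(1))\log k/r^2$ per direction for every smooth family with sub-Gaussian tails, provided $1\ll\log k\ll r^2\ll d$. For Gaussian families we obtain the entire frontier. For bounded-degree Ising models, one neighborhood of size $k$ keeps order $\log k/d$, whereas many neighborhoods of total size $K$ keep order $K/d$. For globally normalized naive Bayes, every composite likelihood of subexponential size has exponentially large worst-case variance. No complexity assumptions are used.

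## 1. Introduction

Fitting a probabilistic model by maximum likelihood requires a sum over all outcomes, and this sum is often too large to compute. The usual remedy is to compare each example with only a few alternatives. Pseudolikelihood (Besag, 1975), sampling of alternatives in choice models (McFadden, 1978), contrastive estimation (Smith & Eisner, 2005), and the ranking and conditional forms of noise-contrastive estimation (Ma & Collins, 2018; Ceylan & Gutmann, 2018) all work this way.

Liang and Jordan (2008) described composite likelihoods (Lindsay, 1988) through partitions of the outcome space. They proved that coarsening a partition can only improve efficiency in a well-specified model. They also proposed partitions as a basis for balancing computation against statistical accuracy. Their theorem compares nested partitions, however, and does not say what a given budget can achieve. If we can afford $k$ terms in the normalizer, which terms should we choose, and how much must we lose?

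Existing answers concern particular choices. In case-control studies, $k-1$ independent controls give efficiency $1-1/k$ at the null (Ury, 1975), and counter-matching can improve on this (Langholz & Borgan, 1995). Ma and Collins (2018) show that independent negatives become efficient as $k\to\infty$ in a fixed model. Chehab et al. (2022) optimize the distribution of independent noise, and Lee et al. (2023) show that Gaussian noise can be exponentially inefficient. Dillon and Lebanon (2010) study random selection of components, and Koehler et al. (2023) relate the efficiency of local estimators to mixing. The hardness results of Bresler et al. (2014) and Montanari (2015) concern estimators that see only sufficient statistics. To our knowledge, the optimum over all neighborhoods of a given size has not been determined.

We optimize over all neighborhoods, including random, weighted and example-dependent ones. The contrastive objective is known to certify at most $\log k$ nats of mutual information (van den Oord et al., 2018), and the Fisher information of a short message is known to be limited (Barnes et al., 2020). Neither fact settles our question, since at any one parameter value two points can keep half of the information in every direction. The obstruction appears only when the same neighborhoods must serve many parameter values.

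We reach three conclusions. First, small neighborhoods cost little if they are tuned to the true parameter (Theorem 1). Second, if they are not, the best possible information grows only logarithmically with their size. An optimal design adds noise to the example and then draws independent reconstructions (Theorems 2 and 3). Third, dividing the budget among many small components can be exponentially more economical than coarsening one component, although this too has a limit (Theorem 4). Section 4 applies these results to three standard models.

## 2. Estimators with Small Neighborhoods

We work with a well-specified, identifiable exponential family

$$p_\theta(dz)=\exp\{\theta^\top\phi(z)-A(\theta)\}\,h(dz),\qquad \theta\in\mathbb R^d .$$

Its Fisher information is $\Gamma(\theta)=\operatorname{var}_\theta(\phi)$, where $\phi=\phi(Z)$. We write $v^\otimes=vv^\top$, $|v|$ for the Euclidean norm, and $\asymp$ for equality up to constant factors. Throughout, $k\ge2$.

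### 2.1. Designs

**Definition 1 (Design).** *A design is a rule, possibly randomized, that produces a record $S$ from the example $Z$ without using $\theta$. It has size $k$ if the law of $Z$ given $S$ is supported on at most $k$ points. These points form the neighborhood.*

Since the rule does not use $\theta$, there are weights $h_S$, also free of $\theta$, such that

$$p_\theta(z\mid S)=\frac{h_S(z)e^{\theta^\top\phi(z)}}{\sum_{z'}h_S(z')e^{\theta^\top\phi(z')}} . \tag{1}$$

The sum has at most $k$ terms. We apply the design independently to $n$ examples and maximize the product of the conditional likelihoods (1). The definition includes the following cases.

**Partitions:** $S$ is the cell containing $Z$, in a fixed or randomly chosen partition. Discriminative training and the prediction of one randomly masked block are examples.

**Negative sampling:** $S$ is a shuffled list of $Z$ and $k-1$ further points. These points may depend on $Z$ and on each other in any way.

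### 2.2. Evaluation

A design is a partition of the enlarged space of pairs $(z,S)$. By Theorem 1 of Liang and Jordan (2008), the estimator has asymptotic variance $\Gamma_S(\theta)^{-1}$, where

$$\Gamma_S(\theta)=\mathbb E_\theta\operatorname{var}_\theta(\phi\mid S)\preceq\Gamma(\theta)$$

is the *sensitivity*. By their Theorem 2, $n$ times the excess log-loss in predicting $Z$ has a limiting distribution with mean

$$\mathcal E_S(\theta)=\tfrac12\operatorname{tr}\big(\Gamma(\theta)\Gamma_S(\theta)^{-1}\big).$$

Maximum likelihood attains $d/2$.

Let $\Theta$ be the set in which the parameter is known to lie when the design is chosen. The best guaranteed information is

$$\gamma_k(\Theta)=\sup_{S\text{ of size }k}\ \inf_{\theta\in\Theta}\ \lambda_{\min}\big(\Gamma_S(\theta)\big).$$

## 3. Analysis

We first treat a design tuned to one parameter value (Section 3.1). We then bound all designs that must serve a set of values (Section 3.2) and construct designs that meet the bound (Section 3.3). Finally, we allow many components per example (Section 3.4).

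### 3.1. Designs Tuned to One Parameter

The basic step removes one point from a neighborhood while revealing as little as possible.

**Lemma 1.** *Let $X$ take exactly $m\ge3$ values. One can jointly define $Y$ on the same values, with $Y\ne X$ almost surely, such that for every $f$,*

$$\mathbb E\operatorname{var}(f(X)\mid Y)\ge\Big(1-\frac1{(m-1)^2}\Big)\operatorname{var}f(X).$$

*Proof.* Let $p_i=P(X=i)$. On $[0,1]$ define

$$\chi(x)=\frac{1-x}{1+m(m-2)x}.$$

This function is convex and $\chi(1/m)=1/m$. Hence $\sum_i\chi(a_i)\ge1$ for every probability vector $a$. Put $c_i=\chi(a_i)/\sum_j\chi(a_j)$, so that $c_i\le\chi(a_i)$. At most one $\chi(a_j)$ vanishes, so every $c_i<1$.

The map sending $a$ to the normalization of $(p_i/(1-c_i))_i$ is therefore continuous on the simplex. By Brouwer's theorem it has a fixed point, and all coordinates of a fixed point are positive. Fix this $a$. The inequality $c_i\le\chi(a_i)$ rearranges to

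$$\frac{a_ic_i}{(1-a_i)(1-c_i)}\le\frac1{(m-1)^2}. \tag{2}$$

Given $X=i$, choose $Y=j\ne i$ with probability $c_j/(1-c_i)$. For some $\kappa>0$, the joint law is $P_{ij}=\kappa a_ic_j\mathbb I[i\ne j]$. Its margins are $p_i=\kappa a_i(1-c_i)$ and $q_j=\kappa c_j(1-a_j)$.

By (2), the matrix $(P_{ij}/\sqrt{p_iq_j})$ differs from a rank-one matrix by a diagonal matrix of norm at most $1/(m-1)$. So its second singular value is at most $1/(m-1)$. That singular value is the maximal correlation of $X$ and $Y$ (Witsenhausen, 1975). Thus $\operatorname{var}\mathbb E(f(X)\mid Y)\le(m-1)^{-2}\operatorname{var}f(X)$, and the law of total variance gives the claim. □

**Theorem 1 (Optimal efficiency at one parameter).** *For every family on a finite outcome space and every $\theta_0$, there is a design of size $k$ with*

$$\Gamma_S(\theta_0)\succeq\min\Big\{1,\Big(1-\frac1k\Big)\Big(1+\frac1d\Big)\Big\}\,\Gamma(\theta_0).$$

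*The constant is best possible for every $k$ and $d$.*

In particular, two points keep more than half of the information, and $d+1$ points keep all of it.

*Proof.* The distributions under which $\phi$ has mean $\mathbb E_{\theta_0}\phi$ form a polytope. It is defined by nonnegativity and $d+1$ linear equations, so each vertex has at most $d+1$ support points. Write $p_{\theta_0}$ as a mixture of vertices, and let $S_0$ be the mixture label, drawn from its conditional law given $Z$. Then $\mathbb E_{\theta_0}(\phi\mid S_0)$ is constant, so $\Gamma_{S_0}(\theta_0)=\Gamma(\theta_0)$.

While the conditional law has $m>k$ support points, apply Lemma 1 to it and append $Y$ to the record. Each step removes one point. For $k\le d$, the fraction of variance that remains in any direction is at least

$$\prod_{j=k}^{d}\Big(1-\frac1{j^2}\Big)=\frac{k-1}{k}\cdot\frac{d+1}{d}.$$

For sharpness, take the saturated family on $d+1$ points with $p_{\theta_0}$ uniform. Choose centered orthonormal features, so that $\Gamma(\theta_0)=I$. By Parseval's identity, every design of size $k$ satisfies

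$$|\mathbb E(\phi\mid S)|^2=(d+1)\sum_zp_{\theta_0}(z\mid S)^2-1\ge\frac{d+1}k-1 .$$

Hence $\operatorname{tr}\Gamma_S(\theta_0)\le(d+1)(1-1/k)$. □

### 3.2. An Upper Bound for All Designs

To find a parameter at which a design does poorly, we draw the parameter at random. Take a probability measure $g$ on $\mathbb R^d$ with $\int e^{A}dg<\infty$, and define

$$\pi(d\theta)\propto e^{A(\theta)}g(d\theta),\qquad F(x)=\log\int e^{\theta^\top x}g(d\theta).$$

If $\theta\sim\pi$ and $Z\sim p_\theta$, the partition function cancels from the joint law. The posterior of $\theta$ given $Z$ is then

$$g_x(d\theta)=e^{\theta^\top x-F(x)}g(d\theta),\qquad x=\phi(Z),$$

whatever the base measure $h$. Conditioning also on $S$ does not change it. The Hellinger affinity of two such posteriors is

$$\rho(x,x')=\int\sqrt{dg_x\,dg_{x'}}=\exp\Big\{F\Big(\frac{x+x'}2\Big)-\frac{F(x)+F(x')}2\Big\}. \tag{3}$$

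**Theorem 2 (Logarithmic bound).** *Consider any exponential family and any design of size $k$.*

*(1) If $\nabla^2F\succeq tI$ on the convex hull of the feature vectors, with $t>0$, then*
$$\mathbb E_\pi\operatorname{tr}\Gamma_S(\theta)\le\frac{4\log k}{t}.$$

*(2) If $g=\mathcal N(\theta_0,tI)$, then*
$$\mathbb E_\pi\operatorname{tr}\Gamma_S(\theta)\le\frac dt\big(1-k^{-2/d}\big)\le\frac{2\log k}t .$$

The proof exchanges the roles of parameter and data. We regard $\theta$ as a noisy observation of $\phi$. The average trace of the sensitivity is then the mean squared error in recovering $\phi$ from $\theta$, given a list of $k$ candidates. A short list forces this error to be small. For Gaussian $g$, the prior is the Hubbard–Stratonovich transform, and bounds on estimation error in terms of entropy are familiar (Guo et al., 2005; Eldan, 2020).

*Proof.* Condition on $S$ under the joint law. The neighborhood points have features $x_i$ and probabilities $u_i$, and $\theta$ has the mixture law $\sum_iu_ig_{x_i}$.

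For (1), let $Z'$ be an independent draw from $p_\theta(\cdot\mid S)$, and put $D=\phi(Z)-\phi(Z')$. Write $f_i=u_i\,dg_{x_i}/dg$. Then

$$P(Z=i,Z'=j\mid S)=\int\frac{f_if_j}{\sum_lf_l}\,dg\le\int\sqrt{f_if_j}\,dg=\sqrt{u_iu_j}\,\rho(x_i,x_j).$$

By (3) and strong convexity, $\rho(x,x')\le e^{-t|x-x'|^2/8}$. Therefore

$$\mathbb E\big(e^{t|D|^2/8}\mid S\big)\le\Big(\sum_i\sqrt{u_i}\Big)^2\le k .$$

Jensen's inequality gives $\mathbb E|D|^2\le8\log k/t$. The claim follows because $\mathbb E|D|^2=2\,\mathbb E_\pi\operatorname{tr}\Gamma_S$.

For (2), we have $g_x=\mathcal N(\theta_0+tx,tI)$. Let $f$ be the Lebesgue density of the mixture. Differentiating twice gives

$$\nabla^2\log f(\theta)=-I/t+\operatorname{var}_\theta(\phi\mid S).$$

Integration by parts then yields

$$\int|\nabla\log f|^2f=\frac dt-\mathbb E\big[\operatorname{tr}\operatorname{var}_\theta(\phi\mid S)\bigm|S\big].$$

Stam's inequality states that the left side is at least $2\pi e\,d\,e^{-2\operatorname{Ent}(f)/d}$, where $\operatorname{Ent}$ is differential entropy (see Dembo et al., 1991). A mixture of $k$ Gaussians of covariance $tI$ has $\operatorname{Ent}(f)\le\frac d2\log(2\pi et)+\log k$. So the left side is at least $(d/t)k^{-2/d}$. Averaging over $S$ completes the proof. □

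We will convert these averages into worst-case bounds through

$$\pi(\Theta)\,\inf_{\theta\in\Theta}\lambda_{\min}(\Gamma_S(\theta))\le\frac1d\,\mathbb E_\pi\operatorname{tr}\Gamma_S(\theta). \tag{4}$$

### 3.3. Attaining the Bound

Our designs have two stages. First we reveal a corrupted version $W$ of the example. Then we draw $k-1$ independent negatives from a proposal $q(\cdot\mid W)$ and insert $Z$ at a uniformly random position. Neither stage uses $\theta$. The record $S$ consists of $W$ and the list.

The next lemma shows that the second stage loses little when the likelihood ratio is usually much smaller than $k$. It is a matrix counterpart of the sample-size principle for importance sampling of Chatterjee and Diaconis (2018).

**Lemma 2.** *Let $w$ be the density of $p_\theta(\cdot\mid W)$ with respect to $q(\cdot\mid W)$. Let $Z,Z'$ be independent draws from $p_\theta(\cdot\mid W)$, and put $D=\phi(Z)-\phi(Z')$. Suppose that $B\ge1$ and $\mathbb E(u^\top D)^4\le B^2\big(\mathbb E(u^\top D)^2\big)^2$ for all $u$. Then for every $T\ge1$,*

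$$\mathbb E\operatorname{var}(\phi\mid S)\succeq\frac{k-1}{k-2+2T}\Big(1-B\sqrt{2P(w(Z)>T)}\Big)\,\mathbb E\operatorname{var}(\phi\mid W). \tag{5}$$

*If $\mathbb E\,w(Z)\le k$, the scalar factor can be replaced by $1/(68B^2)$. The lemma also holds with all expectations and probabilities conditional on $W$.*

*Proof.* Fix $W$. Write $w_i$ for the ratio at the $i$th list entry, and $D_{ij}$ for the feature difference of two entries. The list has density $\frac1k\sum_iw_i$ relative to $k$ independent draws from $q$. Given the list, the example is in position $i$ with probability proportional to $w_i$. Thus

$$\operatorname{var}(\phi\mid S)=\frac{\sum_{i<j}w_iw_jD_{ij}^\otimes}{(\sum_iw_i)^2}.$$

By symmetry, and then Jensen's inequality with $\mathbb E_qw_i=1$ for $i\ge3$,

$$\mathbb E\operatorname{var}(\phi\mid S)=\frac{k-1}2\,\mathbb E_q\frac{w_1w_2D_{12}^\otimes}{\sum_iw_i}\succeq\frac{k-1}2\,\mathbb E\frac{D^\otimes}{k-2+w(Z)+w(Z')}. \tag{6}$$

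This inequality can also be averaged over $W$.

Now discard the event that either ratio exceeds $T$. By Cauchy–Schwarz, this removes at most a fraction $B\sqrt{2P(w(Z)>T)}$ of $\mathbb E(u^\top D)^2$. Since $\mathbb ED^\otimes=2\,\mathbb E\operatorname{var}(\phi\mid W)$, we obtain (5). For the constant-factor statement, take $T=8B^2k$ and use Markov's inequality. □

We will often take $q=p_{\tilde\theta}(\cdot\mid W)$, where $\tilde\theta$ is a guess that depends only on $W$. Put $\delta=\theta-\tilde\theta$ and $\Lambda(x)=\log\mathbb E_qe^{x\delta^\top\phi}$. If $\Lambda''\le\sigma^2$, then $\Lambda(x)-\sigma^2x^2/2$ is concave and vanishes at zero. Hence for $\alpha>0$,

$$\log\mathbb E\big(w(Z)^\alpha\mid W\big)=\Lambda(1+\alpha)-(1+\alpha)\Lambda(1)\le\tfrac12\alpha(1+\alpha)\sigma^2. \tag{7}$$

Call a family *smooth with constant $M\ge1$* if $p_\theta(z)\propto e^{\theta^\top z-\psi(z)}$ on $\mathbb R^d$, where $\psi$ is twice continuously differentiable and

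$$-MI\preceq\nabla^2\psi\preceq MI,\qquad \mathbb E_{\theta_0}e^{|Z|^2/M}\le e^d .$$

No convexity or mixing is assumed. With $\theta_0=0$, one may add to $|z|^2/2$ any function of size $O(d)$ with bounded Hessian, so the density can have many modes. Let $\mathbb B_r$ be the ball of radius $r$ about $\theta_0$.

**Theorem 3 (Optimal information for smooth families).** *Consider smooth families with a fixed constant $M$.*

*(1) For all $k\ge2$, $d\ge1$ and $0<r\le\infty$, with constants depending only on $M$,*
$$\gamma_k(\mathbb B_r)\asymp\min\Big\{1,\frac{\log k}{\min(r^2,d)}\Big\}.$$

*(2) If $k\to\infty$, $\log k=o(r^2)$ and $r^2=o(d)$, then*
$$\gamma_k(\mathbb B_r)=(2+o(1))\,\frac{\log k}{r^2}.$$

The constant in (2) does not depend on the family. Part (1) shows that, when the parameter is unrestricted, keeping constant information requires neighborhoods of size $e^{\Omega(d)}$.

*Proof.* We begin with the upper bounds. Take $g=\mathcal N(\theta_0,tI)$ with $t\le1/M$. Under the joint law,

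$$\theta=\theta_0+tZ+\sqrt t\,\xi,$$

where $\xi$ is standard Gaussian and $Z$ independently has density $m\propto p_{\theta_0}e^{t|z|^2/2}$. The variational inequality for relative entropy gives

$$\frac1M\mathbb E_m|Z|^2\le\mathrm{KL}(m\,\|\,p_{\theta_0})+d\le\frac t2\mathbb E_m|Z|^2+d .$$

Thus $\mathbb E_m|Z|^2\le2Md$ and $\mathbb E_\pi|\theta-\theta_0|^2\le3td$.

For (1), choose $t=\min\{1/M,r^2/(6d)\}$. Markov's inequality gives $\pi(\mathbb B_r)\ge1/2$. Theorem 2 and (4) then give $\gamma_k\le4\log k/(td)$. Also $\gamma_k\le\operatorname{tr}\Gamma(\theta_0)/d\le M$, by Jensen's inequality and the tail assumption.

For (2), fix $\varepsilon\in(0,1)$ and choose $t=(1-\varepsilon)r^2/d$, which tends to zero. Then $\mathbb E|tZ|^2=o(r^2)$, and $t|\xi|^2/r^2\to1-\varepsilon$ in probability. So $\pi(\mathbb B_r)\to1$ and $\gamma_k\le(2+o(1))\log k/((1-\varepsilon)r^2)$.

We now construct the designs. Let $W$ be $Z$ plus independent $\mathcal N(0,I/s)$ noise, with $s\ge2M$, and take $q=p_{\tilde\theta}(\cdot\mid W)$. For every parameter value, the negative log-density of $Z$ given $W$ has Hessian between $(s-M)I$ and $(s+M)I$. The Cramér–Rao and Brascamp–Lieb inequalities give

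$$\frac I{s+M}\preceq\operatorname{var}(Z\mid W)\preceq\frac I{s-M}.$$

So (7) holds with $\sigma^2=|\theta-\tilde\theta|^2/(s-M)$. Given $W$, the variable $u^\top D$ is symmetric and log-concave, so Lemma 2 applies with an absolute constant $B$.

For (1), take $\tilde\theta=\theta_0$ if $r^2\le d$, and $\tilde\theta=\nabla\psi(W)$ otherwise. Integration by parts gives $\mathbb E_\theta|\nabla\psi(Z)-\theta|^2=\mathbb E_\theta\operatorname{tr}\nabla^2\psi(Z)\le Md$. Hence

$$\mathbb E_\theta|\nabla\psi(W)-\theta|^2\le2Md+2M^2d/s\le3Md .$$

Put $R=6M\min(r^2,d)$. In either case, $|\theta-\tilde\theta|^2\le R$ with probability at least $1/2$. Choose $s=2M+R/\log k$. On that event $\sigma^2\le\log k$, so (7) gives $\mathbb E(w(Z)\mid W)\le k$. The conditional form of Lemma 2 yields

$$\Gamma_S(\theta)\succeq\frac{I}{136B^2\,(3M+R/\log k)} .$$

For (2), take $\tilde\theta=\theta_0$ and $s=M+r^2/(2(1-\varepsilon)\log k)$, which tends to infinity. Then $\sigma^2\le2(1-\varepsilon)\log k$ throughout $\mathbb B_r$. With $\alpha=\varepsilon/4$ and $T=k^{1-\varepsilon/2}$, Markov's inequality and (7) give $P(w(Z)>T\mid W)\le k^{-\varepsilon^2/16}$. By (5), uniformly on $\mathbb B_r$,

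$$\Gamma_S(\theta)\succeq\frac{1-o(1)}{s+M}\,I=(2-2\varepsilon-o(1))\frac{\log k}{r^2}\,I .$$

Since $\varepsilon$ is arbitrary, the two bounds match. □

### 3.4. Many Components

A composite likelihood may score each example in several neighborhoods at once. Its component scores can partly cancel, so Theorem 2 does not apply to it.

Let $\omega$ consist of the example and any auxiliary randomness generated without $\theta$. Assume that $\omega$ takes finitely many values. Fix a graph on these values, independent of $\theta$, with maximum degree $K$. Write $D=\phi(\omega)-\phi(\omega')$. A *$K$-neighbor estimator* sets to zero the sample mean of

$$U_\theta(\omega)=\sum_{\omega'\sim\omega}\frac{c_\theta(\omega,\omega')}{p_\theta(\omega)}\,D,$$

where $c_\theta$ is symmetric, nonnegative and smooth in $\theta$.

Every composite likelihood that compares each example with at most $K$ other points has this form. A cell $C$ containing both points contributes its weight times $p_\theta(\omega)p_\theta(\omega')/p_\theta(C)$ to $c_\theta$. The form also covers ratio matching (Hyvärinen, 2007) and minimum probability flow (Sohl-Dickstein et al., 2011).

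Symmetry gives $\mathbb E_\theta U_\theta=0$. The asymptotic variance is the sandwich matrix $H^{-1}VH^{-1}$, where

$$H=\mathbb E\,U_\theta\phi^\top=\tfrac12\sum_{\omega\sim\omega'}c_\theta D^\otimes,\qquad V=\mathbb E\,U_\theta^\otimes .$$

Sums over neighbors run over ordered pairs. Let $J(\theta)$ be the inverse of this variance, and set $J=0$ if $H$ is singular.

**Lemma 3.** *Suppose feature $j$ takes two values. Let $G_j(\omega)$ be the largest $|D|$ over neighbors $\omega'$ with $D_j\ne0$ and $p_\theta(\omega')\ge p_\theta(\omega)$, or zero if there are none. Then $\lambda_{\min}(J(\theta))\le\mathbb E_\theta G_j^2$.*

*Proof.* Let $H_j$ be column $j$ of $H$. Charge each pair to its less probable endpoint:

$$|H_j|\le\tfrac12\sum_{\omega\sim\omega'}c_\theta|D_j||D|\le\sum_{\omega\sim\omega':\ p_\theta(\omega')\ge p_\theta(\omega)}c_\theta|D_j||D|\le\mathbb E\big[|U_{\theta,j}|\,G_j\big].$$

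The last step holds because, for fixed $\omega$, all nonzero $D_j$ have the same sign. By Cauchy–Schwarz, $|H_j|^2\le V_{jj}\,\mathbb EG_j^2$.

If $J\succeq\gamma I$ with $\gamma>0$, then $\gamma V\preceq H^2$, so $\gamma V_{jj}\le|H_j|^2$. In this case $H_j\ne0$, so $V_{jj}>0$, and $\gamma\le\mathbb EG_j^2$ follows. □

**Theorem 4 (Linear bound for many components).** *Suppose all features take values in $\{-1,1\}$. Let $\beta>0$ and $t=\beta^2/\cosh^2\beta$. For every $\theta_0$ and every $K$-neighbor estimator, some $\theta\in\theta_0+[-\beta,\beta]^d$ satisfies*

$$\lambda_{\min}(J(\theta))\le\frac{9K}{t^2d}.$$

*Proof.* Let $g$ be uniform on $\theta_0+\{-\beta,\beta\}^d$. Then $F(x)=\theta_0^\top x+\sum_j\log\cosh(\beta x_j)$, so $\nabla^2F\succeq tI$ on $[-1,1]^d$.

Put $m(\omega)=\mathbb E_\pi p_\theta(\omega)$. Bounding a minimum by a geometric mean gives

$$\mathbb E_\pi\big[p_\theta(\omega)\,\mathbb I[p_\theta(\omega')\ge p_\theta(\omega)]\big]\le\sqrt{m(\omega)m(\omega')}\ \rho\big(\phi(\omega),\phi(\omega')\big). \tag{8}$$

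Bounding the geometric mean by the arithmetic mean gives

$$\sum_{\omega\sim\omega'}\sqrt{m(\omega)m(\omega')}\le K. \tag{9}$$

A pair differs in exactly $|D|^2/4$ features. So Lemma 3, (8) and (9) yield

$$d\,\mathbb E_\pi\lambda_{\min}(J)\le\sum_{\omega\sim\omega'}\sqrt{m(\omega)m(\omega')}\;\frac{|D|^4}4e^{-t|D|^2/8}\le\frac{9K}{t^2}.$$

Here we used $\sup_{x\ge0}\frac14x^2e^{-tx/8}=64/(e^2t^2)$. □

## 4. Three Models

We first compute the whole frontier for Gaussian means. We then compare one component with many in Ising models. Finally, we give a model in which even many components fail.

### 4.1. Gaussian Means

**Corollary 1 (The Gaussian frontier).** *Let $p_\theta=\mathcal N(\theta,I_d)$ and $\theta_0=0$. As $k,d\to\infty$ at any relative rate, uniformly in $0<r\le\infty$,*

$$\gamma_k(\mathbb B_r)=(1+o(1))\min\Big\{1,\Big(1+\frac d{r^2}\Big)\big(1-k^{-2/d}\big)\Big\}.$$

Here $\Gamma=I$, so $\gamma_k$ is the efficiency itself. For an unrestricted mean it is asymptotically $1-k^{-2/d}$.

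*Proof.* For $t<1$, the prior of Theorem 2(2) is $\mathcal N(0,\frac t{1-t}I)$. Choose $1/t=1+d/((1-\varepsilon)r^2)$, or let $t\uparrow1$ if $r=\infty$. Then $\pi(\mathbb B_r)\to1$ uniformly in $r$. The upper bound follows from (4) and $\gamma_k\le1$.

For the lower bound, now set $1/t=1+d/r^2$. Fix $\gamma\in(0,1)$, and put $v=t/(1-t\gamma)$ and $a=\gamma v$. Let $W$ be $Z$ plus $\mathcal N(0,\frac\gamma{1-\gamma}I)$ noise. Then

$$Z=\gamma\theta+(1-\gamma)W+\sqrt\gamma\,\xi,$$

with $\xi$ standard Gaussian and independent of $W$. Take $\tilde\theta=v(1-\gamma)W$ and

$$q(\cdot\mid W)=\mathcal N\big(\gamma\tilde\theta+(1-\gamma)W,\ \gamma(1+a)I\big).$$

The error $\delta=\theta-\tilde\theta$ is Gaussian, with mean $\frac{1-t}{1-t\gamma}\theta$ and covariance $v^2(1-\gamma)I\preceq vI$. On $\mathbb B_r$ it follows that $\mathbb E|\delta|^2\le vd$ and $\operatorname{var}|\delta|^2\le4v^2d$. Direct calculation gives

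$$\log w(Z)=L+\frac{\gamma|\delta|^2-a|\xi|^2+2\sqrt\gamma\,\xi^\top\delta}{2(1+a)},\qquad L=\frac d2\log(1+a)=-\frac d2\log(1-t\gamma).$$

The fraction has nonpositive mean. Its three terms are uncorrelated, so its variance is at most $(6a^2+4a)d/(4(1+a)^2)\le3L$.

Write $\ell=\log k$ and $\ell'=\ell-2\ell^{3/4}$, and take $T=ke^{-\ell^{3/4}}$. If $L\le\ell'$, Chebyshev's inequality gives $P(w(Z)>T)\le3\ell^{-1/2}$. Since $D\sim\mathcal N(0,2\gamma I)$, Lemma 2 with $B^2=3$ gives $\Gamma_S\succeq(1-o(1))\gamma I$.

The condition $L\le\ell'$ allows every $\gamma<1$ up to $(1-e^{-2\ell'/d})/t$. By concavity, this limit is at least $(\ell'/\ell)(1-k^{-2/d})/t$. □

**Example.** Standard negative sampling draws the negatives independently from $p_0$. Apply $\sum_iw_i\ge2\sqrt{w_1w_2}$ to the equality in (6). At $|\theta|=r$, this gives $\Gamma_S\preceq\frac{k-1}2e^{-r^2/4}I$. With the same number of negatives, the optimal design replaces exponential decay in $r^2$ by decay of order $1/r^2$.

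### 4.2. Ising Models

Consider a graph with $N$ vertices and maximum degree $\Delta$. The outcome is $z\in\{-1,1\}^N$. There is a feature $z_i$ for each vertex and a feature $z_iz_j$ for each edge, so $d\asymp N$. Let $\Theta=\theta_0+[-\beta,\beta]^d$ with $0<\beta\le1$. Constants may depend on $\Delta$ and on a bound for $\|\theta_0\|_\infty$. No high-temperature assumption is made.

**Corollary 2 (One component versus many).** *(1) For designs of size $k$,*

$$\gamma_k(\Theta)\asymp\min\Big\{1,\frac{\log k}{\beta^2N}\Big\},\qquad \inf_S\sup_{\theta\in\Theta}\mathcal E_S(\theta)\asymp N\max\Big\{1,\frac{\beta^2N}{\log k}\Big\}.$$

*(2) For fixed $\beta$ and $1\le K\le N$, the largest value of $\inf_\Theta\lambda_{\min}(J)$ over $K$-neighbor estimators is of order $K/N$.*

For fixed $\beta$, a single conditional likelihood therefore needs $e^{\Omega(N)}$ terms to come within a constant factor of the excess log-loss of maximum likelihood. Pseudolikelihood does so with $N$ comparisons.

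*Proof.* Let $\Gamma_i=\mathbb E\operatorname{var}(\phi\mid Z_{-i})$. Local fields are bounded. So the conditional variance of each spin, and the probability of each configuration of its neighbors, are bounded below by constants. Hence

$$u^\top\Gamma_iu\ge c\Big(u_i^2+\sum_{j\sim i}u_{ij}^2\Big),\qquad\text{and so}\qquad\sum_i\Gamma_i\succeq cI .$$

For (2), the upper bound is Theorem 4. For the lower bound, sum the pseudolikelihood scores of $K$ distinct sites chosen uniformly at random, in the manner of Dillon and Lebanon (2010). Then $H=\frac KN\sum_i\Gamma_i$. Scores at nonadjacent sites are uncorrelated, so $V\preceq(\Delta+1)H$ and $J\succeq H/(\Delta+1)$. Taking $K=N$ also shows that $\Gamma\succeq J\succeq c'I$.

For (1), use the measure $g$ from the proof of Theorem 4. By Theorem 2(1), some $\theta\in\Theta$ has $\operatorname{tr}\Gamma_S(\theta)\le C\log k/\beta^2$. Together with $\operatorname{tr}\Gamma\le d$, this bounds $\gamma_k$ from above. It also bounds the log-loss from below, because

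$$2\mathcal E_S\ge\max\{d,\ c'd^2/\operatorname{tr}\Gamma_S\}.$$

For the construction, put $b=\max\{1,\lfloor\log k/((\Delta+1)^2\beta^2)\rfloor\}$. Splitting the classes of a proper coloring partitions the vertices into at most $N/b+\Delta+1$ independent sets of size at most $b$. Choose one of these uniformly, and let $W$ reveal the chosen set and all spins outside it. The hidden spins are conditionally independent, so

$$\mathbb E\operatorname{var}(\phi\mid W)\succeq\frac{cI}{N/b+\Delta+1}.$$

If $b=1$, then $W$ is already a design of size two. Otherwise, draw negatives from $p_{\theta_0}(\cdot\mid W)$. Each local field differs from its value under $\theta_0$ by at most $(\Delta+1)\beta$. So (7) holds with $\sigma^2=\log k$, and $\mathbb E(w(Z)\mid W)\le k$.

Given $W$, the variable $u^\top D$ is a weighted sum of independent, symmetric, bounded variables whose variances are bounded below. Thus $B$ is bounded, and Lemma 2 loses only a constant factor. This proves the lower bound on $\gamma_k$. The upper bound on the log-loss follows from $2\mathcal E_S\le d/\lambda_{\min}(\Gamma_S)$. □

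### 4.3. Globally Normalized Naive Bayes

Let $y\in\{-1,1\}$ and $x\in\{-1,1\}^N$. The features are $y$, together with $x_j\mathbb I[y=1]$ and $x_j\mathbb I[y=-1]$ for each $j$. Fix $\beta>0$. Let $\Theta$ consist of the parameters with weight zero on $y$ and weights $\pm\beta$ on the other features. All $2N+1$ weights are estimated.

**Corollary 3 (Generative versus all small composite likelihoods).** *Put $\eta=(1+1/\cosh\beta)/2<1$. On $\Theta$, the asymptotic variance of the generative estimator has norm $O(N)$. For every $K$-neighbor estimator, there is a $\theta\in\Theta$ at which the asymptotic variance has norm at least*

$$\frac{\eta^{-N}}{(2N+4)K}.$$

*Proof.* On $\Theta$ the two classes are equally likely. Give coefficient $a$ to the feature $y$ and coefficient vector $u$ to the others. Conditioning on $y$ shows that this linear combination has variance

$$\frac{|u|^2}{2\cosh^2\beta}+(a+u^\top v)^2$$

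for some $v$ with $|v|^2\le N/2$. Since $a^2\le2(a+u^\top v)^2+N|u|^2$, we obtain $\Gamma\succeq cI/N$.

Now take $g$ uniform on $\Theta$. For two outcomes with different labels, $|D|^2=2N+4$, and (3) gives

$$\rho=\frac{\cosh^{2N}(\beta/2)}{\cosh^N\beta}=\eta^N .$$

Apply Lemma 3 to the feature $y$, and then use (8) and (9). The result is $\mathbb E_\pi\lambda_{\min}(J)\le(2N+4)K\eta^N$. □

In this model, one negative tuned to the true parameter keeps half of the information, by Theorem 1. A subexponential number of comparisons chosen in advance keeps an exponentially small fraction in the worst direction.

## 5. Discussion and Extensions

The design in Theorem 3 is a $k$-point version of the recovery likelihood of Gao et al. (2021). Its negatives come from the restricted Gaussian oracle of Lee et al. (2021). This distribution is strongly log-concave with condition number at most three, even when the model is multimodal. The negatives in Corollary 2 come from a product distribution. Neither design requires sampling from the full model, while the impossibility results hold even when constructing neighborhoods is free. We make no claim that the design of Theorem 1 can be built efficiently.

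Our results concern first-order asymptotic variance under a correct model. They measure cost by the number of points enumerated, so they do not restrict large neighborhoods that can be summed by dynamic programming. They also concern neighborhoods that stay fixed during estimation. A method that redraws negatives at its current estimate can reduce the radius $r$, and Theorem 3 indicates how much that is worth.

The analysis of many components is less complete than the analysis of one. Theorem 4 requires binary features and controls only the least informative direction. We have not shown that its dependence on $\beta$ is optimal. Sharp constants for many components remain open.

## 6. Conclusion

We have determined the statistical cost of replacing a partition function by a short sum. At a known parameter, the optimal guaranteed efficiency is $\min\{1,(1-1/k)(1+1/d)\}$. Under uncertainty about the parameter, a single neighborhood yields information logarithmic in its size, with sharp constants for smooth and Gaussian families. In bounded-degree Ising models, many small components yield information linear in their total size, and no composite likelihood can improve on this order.
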